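\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nor}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Bootstrap Validity in Bayesian Semi-Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an orthogonal score that is linear in the targeted parameter, Sabbagh and Stephens showed that the cross-fitted estimator and its Bayesian bootstrap posterior have the same Normal limit, with no Donsker condition on the nuisance parameter. We prove this theorem in about a page, under the same assumptions. The proof consists of one second-moment bound, the ordinary central limit theorem for i.i.d.\ vectors, and a one-line identity of Hoeffding. No bootstrap limit theorem is invoked. The same argument covers any fixed number of folds, with independent or shared weights, and a short supplement covers exchangeable weights, including Efron's.
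\end{abstract}

\section{Introduction}

Let $O_1,\ldots,O_N$ be independent copies of an observation $O$, and let a target $\theta_0\in\R^p$ be identified by $\E\, m(O;\theta_0,h_0)=0$, where $h_0$ is a nuisance parameter. The Bayesian bootstrap of \citet{Rubin} produces a posterior draw of the target as the root of
\[
\sum_{i=1}^N w_i\, m(O_i;\theta,h_0)=0, \qquad (w_1,\ldots,w_N)\sim \text{Dir}(1,\ldots,1).
\]
When $h_0$ is unknown, one can split the sample into folds, solve such an equation in each fold with $h_0$ estimated from the others, and average the roots. The main result of \citet[Theorem~2]{SS} is a Bayesian/frequentist duality for this procedure: for linear scores, the posterior and the sampling distribution of the unweighted estimator, centred and scaled, converge to the same Normal law.

This paper gives a simpler proof. We never study the weighted sums with the data held fixed. Instead we consider the estimator together with \emph{two} posterior draws. Dirichlet weights are normalized exponential variables, so to first order these three quantities form a single sum of i.i.d.\ vectors, in which each observation is multiplied by
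\[
1,\qquad \xi-1,\qquad \xi'-1,
\]
with $\xi,\xi'$ independent standard exponentials. The three multipliers are orthonormal. Their equal norms make the three limits identical. Their orthogonality makes the limits independent, and this forces the posterior to converge.

Section~\ref{sec:earlier} describes the existing proofs and the origin of the ideas we use. Section~\ref{sec:results} states the assumptions and results. The whole proof of the duality is in Appendix~\ref{app:proof}. Appendices~\ref{app:exch} and~\ref{app:as} are supplements, on other weights and on the mode of convergence.

\section{Bootstrap consistency: existing arguments}
\label{sec:earlier}

With $h_0$ known, bootstrap consistency is usually derived from a central limit theorem for weighted sums that holds conditionally on the data. See \citet{Lo} for Dirichlet weights, \citet{PW} for exchangeable weights, and \citet{Kosorok} for estimating equations.

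With $h_0$ unknown, \citet{SS} split the weighted score into an oracle term, a bootstrapped empirical process term, an empirical process term and a bias. Three separate mean and variance calculations control the two process terms and the Jacobian. The resulting expansions are then combined, with separate forms for independent and shared weights. To pass from them to the posterior limit one still needs a conditional central limit theorem. That theorem is not proved there; the result for known $h_0$ is quoted from \citet{Kosorok}.

The closest other result is that of \citet{LH}, who establish consistency of the exchangeable bootstrap for cross-fitted estimators. Their six-step proof uses symmetrization and multiplier and maximal inequalities, and assumes an entropy bound in $\theta$ and moments of order $q>2$. It also covers non-linear scores, uniformly over classes of distributions, which we do not attempt. \citet{TW} study the bootstrap for general asymptotically linear estimators built from machine learning fits.

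Our proof needs neither the four-term decomposition nor a conditional central limit theorem, and has no case distinction. Each of its devices is known, and the contribution is their combination. Treating the fitted nuisance parameter as fixed and bounding a second moment is the cross-fitting argument of \citet{CCD}, also used by \citet{SS}. Regarding i.i.d.\ weights as part of the observations is familiar from the weighted bootstrap \citep{MK}. The use of two draws goes back to \citet{Hoeffding}; see \citet[Lemma~4.1]{DZ} and, for the bootstrap, \citet{BK}.

\section{Bootstrap consistency with a cross-fitted nuisance parameter}
\label{sec:results}

The nuisance space $\mathcal H$ is a convex subset of a normed space, and the score is linear:
\[
m(O;\theta,h)=A(O;h)\,\theta+B(O;h),\qquad A(O;h)\in\R^{p\times p},\quad B(O;h)\in\R^p.
\]
We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector or matrix, and $m_0(O)=m(O;\theta_0,h_0)$. Throughout, $\E m_0(O)=0$, $\E\|m_0(O)\|^2<\infty$, and $M=\E A(O;h_0)$ is invertible, so that we may define
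\[
\psi(O)=-M^{-1}m_0(O),\qquad
\Sigma=\E\{\psi(O)\psi(O)^\top\}=M^{-1}\E\{m_0(O)m_0(O)^\top\}M^{-\top}.
\]
The matrix $\Sigma$ may be singular. The symbols $o_P$ and $O_P$ refer to the joint law of data and weights.

\subsection{Sample-splitting with Dirichlet weights}

Fix $K\ge2$, let $N=Kn$, and divide the sample into folds $O_{k1},\ldots,O_{kn}$, $k=1,\ldots,K$. The theorem of \citet{SS} is stated for $K=2$. Let $\hat h_{-k}$ be an estimator of $h_0$ computed without fold $k$, possibly using an independent random seed. Let $\D$ be the $\sigma$-field generated by the data and any such seeds.

For $w\in\R^n$, let $\hat\theta_k(w)$ be the solution of
\begin{equation}\label{eq:root}
\sum_{i=1}^n w_i\,m(O_{ki};\theta,\hat h_{-k})=0 .
\end{equation}
If this linear system is singular, any measurable convention may be used; the proof shows that this has probability tending to zero. The estimator and the posterior draw are
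\[
\hat\theta_n=\frac1K\sum_{k=1}^K\hat\theta_k(1/n,\ldots,1/n),
\qquad
\hat\theta_{n,BB}=\frac1K\sum_{k=1}^K\hat\theta_k(w_{k1},\ldots,w_{kn}).
\]
The weights are independent of $\D$, and each vector $(w_{k1},\ldots,w_{kn})$ is $\text{Dir}(1,\ldots,1)$. The $K$ vectors are either independent or all equal. We study
\[
T=\sqrt N(\hat\theta_n-\theta_0)\qquad\text{and}\qquad
T_{BB}=\sqrt N(\hat\theta_{n,BB}-\hat\theta_n).
\]

\begin{definition}\label{def:cond}
For a law $Q$ on $\R^p$, we write $T_{BB}\mid O_1,\ldots,O_N\to Q$ if $\E\{\phi(T_{BB})\mid O_1,\ldots,O_N\}\to\int\phi\,dQ$ in probability for every bounded continuous $\phi:\R^p\to\R$.
\end{definition}

This is the usual weak convergence in probability, and it is the mode that the expansions of \citet{SS} provide. Under the assumptions below it cannot be improved to almost sure convergence (Appendix~\ref{app:as}).

\subsection{Results for linear scores}

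Let $H_N\subseteq\mathcal H$ be non-random sets with $P(\hat h_{-k}\in H_N)\to1$ for each $k$. The following are the four assumptions of \citet{SS}, in their order.

\begin{assumption}\label{a1}
$\sup_{h\in H_N}\|\E A(O;h)-M\|\le a_N\to0$.
\end{assumption}

\begin{assumption}\label{a2}
$\sup_{h\in H_N}\E\|A(O;h)\|^2\le C<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
$\sup_{h\in H_N}\E\|m(O;\theta_0,h)-m_0(O)\|^2\le\delta_N^2\to0$.
\end{assumption}

\begin{assumption}\label{a4}
For $h\in H_N$, the path $f_h(t)=\E\, m\{O;\theta_0,h_0+t(h-h_0)\}$, understood to be continuous on $[0,1]$, has two derivatives on $(0,1)$ and satisfies $f_h'(0)=0$. Moreover
\[
b_N=\sup_{h\in H_N}\sqrt n\int_0^1\|f_h''(t)\|\,dt\to0 .
\]
\end{assumption}

\noindent\textbf{Notes:}
\begin{enumerate}
\item Since $f_h(0)=f_h'(0)=0$, Taylor's formula gives $f_h(1)=\int_0^1(1-t)f_h''(t)\,dt$, and so
\begin{equation}\label{eq:bias}
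\sup_{h\in H_N}\sqrt n\,\|\E\, m(O;\theta_0,h)\|\le b_N\to0 .
\end{equation}
\citet{SS} record this convergence within Assumption~\ref{a4}, and it is all that we use from that assumption.

\item The four assumptions enter at a single point, through the $p\times(p+1)$ matrix
\begin{equation}\label{eq:g}
g_h(O)=\Big(A(O;h)-M,\ \ \sqrt n\,\{m(O;\theta_0,h)-m_0(O)\}\Big).
\end{equation}
Assumptions~\ref{a1} and~\ref{a4} make its mean $o(1)$, and Assumptions~\ref{a2} and~\ref{a3} make its second moment $o(n)$. These are the conditions of Chebyshev's weak law of large numbers.
\end{enumerate}

That weak law gives one expansion, which serves for both the estimator and the posterior draw.

\begin{proposition}\label{prop:lin}
Let $w\in\R^n$ be independent of $\D$, with $\sum_iw_i=1$ and $\E\sum_iw_i^2\le L/n$ for a constant $L$. Under Assumptions~\ref{a1}--\ref{a4}, for each $k$,
\[
\sqrt n\,\{\hat\theta_k(w)-\theta_0\}=\sqrt n\sum_{i=1}^n w_i\,\psi(O_{ki})+o_P(1).
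\]
\end{proposition}

Now let $T'_{BB}$ be a second draw, computed from the same data and nuisance estimates with an independent copy of the whole array of weights. The ordinary central limit theorem gives the joint limit.

\begin{proposition}\label{prop:joint}
Under Assumptions~\ref{a1}--\ref{a4}, $(T,T_{BB},T'_{BB})$ converges in distribution to three independent $\Nor(0,\Sigma)$ vectors.
\end{proposition}

The first component is the frequentist half of the duality, and the other two yield the Bayesian half.

\begin{theorem}[\citealp{SS}]\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a4}, with independent or shared Dirichlet weights, as $N\to\infty$,
\begin{enumerate}
\item $\sqrt N(\hat\theta_n-\theta_0)\to\Nor(0,\Sigma)$ in distribution;
\item $\sqrt N(\hat\theta_{n,BB}-\hat\theta_n)\mid O_1,\ldots,O_N\to\Nor(0,\Sigma)$.
\end{enumerate}
\end{theorem}

\subsection{Other bootstrap weights}

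\citet{SS} remark that their results extend to the classical bootstrap and to other weights of the kind considered by \citet{PW}. Proposition~\ref{prop:lin} already applies to these, so only the central limit step changes. Appendix~\ref{app:exch} proves the following theorem and checks that it includes those weights.

\begin{theorem}\label{thm:exch}
Let Assumptions~\ref{a1}--\ref{a4} hold, and let the array $(w_{ki})$ be independent of $\D$, with arbitrary dependence between folds. Suppose that each $(w_{k1},\ldots,w_{kn})$ is exchangeable, sums to one, and satisfies
\begin{equation}\label{eq:W}
\E\sum_i w_{ki}^2=O(1/n),\qquad
\sqrt n\max_i|w_{ki}|=o_P(1),\qquad
n\sum_i(w_{ki}-1/n)^2=c^2+o_P(1)
\end{equation}
for a constant $c$. With these weights, part~2 of Theorem~\ref{thm:main} holds with limit $\Nor(0,c^2\Sigma)$.
\end{theorem}

\section{Conclusion}

For linear scores, the validity of the cross-fitted Bayesian bootstrap requires no limit theory beyond that used for the cross-fitted estimator. One weak law removes the estimated nuisance parameter, whether or not the weights are uniform. One application of the i.i.d.\ central limit theorem then identifies both the sampling distribution and the posterior. Linearity is used only to solve the estimating equation explicitly. For non-linear scores one must also control the score as $\theta$ varies, as \citet{LH} do.

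\appendix

\section{Technical Details}
\label{app:proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Let $g$ be a square-integrable vector or matrix function with mean $\mu=\E g(O)$. Then $\sum_iw_ig(O_{ki})=\mu+\sum_iw_i\{g(O_{ki})-\mu\}$, and the terms on the right are orthogonal in $L^2$. Hence
\begin{equation}\label{eq:L2}
\E\Big\|\sum_{i=1}^nw_i\,g(O_{ki})\Big\|^2\le\|\E g(O)\|^2+\frac Ln\,\E\|g(O)\|^2 .
\end{equation}
For the function $g_h$ in \eqref{eq:g} with $h\in H_N$, Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:bias} bound the right side by
\[
\varepsilon_N=a_N^2+b_N^2+2L(C+\|M\|^2)/n+L\delta_N^2\to0 .
\]
Let $(R,r)=\sum_iw_i\,g_{\hat h_{-k}}(O_{ki})$, split into blocks as in \eqref{eq:g}. The estimator $\hat h_{-k}$ is independent of $(w,O_{k1},\ldots,O_{kn})$. Conditioning on it and applying Markov's inequality gives, for every $\eta>0$,
\[
P\{\|(R,r)\|>\eta\}\le P(\hat h_{-k}\notin H_N)+\varepsilon_N/\eta^2\to0 .
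\]
Also $S=\sqrt n\sum_iw_im_0(O_{ki})$ is $O_P(1)$, by \eqref{eq:L2} with $g=\sqrt n\,m_0$. Since the score is linear, equation \eqref{eq:root} multiplied by $\sqrt n$ is exactly
\[
(M+R)\,\sqrt n(\theta-\theta_0)+S+r=0 .
\]
With probability tending to one $M+R$ is invertible, and therefore
\[
\sqrt n\{\hat\theta_k(w)-\theta_0\}=-(M+R)^{-1}(S+r)=-M^{-1}S+o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
Represent the weights as $w_{ki}=\xi_{ki}/\sum_j\xi_{kj}$, where the vectors $(\xi_{1i},\ldots,\xi_{Ki})$, $i=1,\ldots,n$, are i.i.d.\ and independent of $\D$, with standard exponential coordinates. The coordinates are independent for independent weights and equal for shared weights. Let $(\xi'_{ki})$ be the independent copy that generates $T'_{BB}$, and put $\psi_{ki}=\psi(O_{ki})$.

Proposition~\ref{prop:lin} applies with $L=2$ to uniform weights and to Dirichlet weights, for which $\E\sum_iw_{ki}^2=2/(n+1)$. In the Dirichlet case its leading term is $n^{-1/2}\sum_i\xi_{ki}\psi_{ki}$, which is centred with covariance $2\Sigma$, divided by $n^{-1}\sum_j\xi_{kj}=1+o_P(1)$. The divisor can thus be dropped. Subtracting the expansion for uniform weights and averaging over the folds, we get
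\[
\begin{pmatrix}T\\ T_{BB}\\ T'_{BB}\end{pmatrix}
=\frac1{\sqrt n}\sum_{i=1}^nV_i+o_P(1),
\qquad
V_i=\frac1{\sqrt K}\sum_{k=1}^K
\begin{pmatrix}\psi_{ki}\\ (\xi_{ki}-1)\,\psi_{ki}\\ (\xi'_{ki}-1)\,\psi_{ki}\end{pmatrix}.
\]
The $V_i$ are i.i.d.\ and centred, and their law does not depend on $n$. The $K$ summands of $V_i$ are uncorrelated, because the $\psi_{ki}$ are centred and independent of each other and of the exponentials. The variables $1$, $\xi_{ki}-1$, $\xi'_{ki}-1$ are orthonormal in $L^2$, so each summand has covariance $\mathrm{diag}(\Sigma,\Sigma,\Sigma)$, and so does $V_i$. The central limit theorem for i.i.d.\ vectors and Slutsky's lemma finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~1 is contained in Proposition~\ref{prop:joint}. For part~2, let $\phi$ be bounded and continuous, and subtract a constant so that $\int\phi\,d\Nor(0,\Sigma)=0$. Given $\D$, the draws $T_{BB}$ and $T'_{BB}$ are independent and identically distributed. By Proposition~\ref{prop:joint},
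\begin{equation}\label{eq:hoeffding}
\E\Big[\big(\E\{\phi(T_{BB})\mid\D\}\big)^2\Big]
=\E\{\phi(T_{BB})\,\phi(T'_{BB})\}
\to\Big(\int\phi\,d\Nor(0,\Sigma)\Big)^2=0 .
\end{equation}
So $\E\{\phi(T_{BB})\mid\D\}\to0$ in $L^2$. By Jensen's inequality the same holds given $O_1,\ldots,O_N$ alone.
\end{proof}

\section{Sample-splitting with exchangeable weights}
\label{app:exch}

Here we condition on the weights, as \citet{AM} and \citet{CMN} do for the bootstrap mean. The conditions that we verify, stable length and near-orthogonality of two independent vectors, are those used for random projections by \citet{DF} and \citet{DZ}.

\begin{proof}[Proof of Theorem~\ref{thm:exch}]
Put $z_{ki}=\sqrt{n/K}\,(w_{ki}-1/n)$, and define $z'_{ki}$ from the second draw. By Proposition~\ref{prop:lin},
\[
(T_{BB},T'_{BB})=\Big(\sum_{k,i}z_{ki}\psi_{ki},\ \sum_{k,i}z'_{ki}\psi_{ki}\Big)+o_P(1).
\]
By \eqref{eq:W}, $\max_{k,i}|z_{ki}|\to0$ and $\sum_{k,i}z_{ki}^2\to c^2$ in probability, and $v_k=\E z_{k1}^2=O(1/n)$. Exchangeability and $\sum_iz_{ki}=0$ give $\E z_{ki}z_{kj}=-v_k/(n-1)$ for $i\ne j$. Hence
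\[
\E\Big(\sum_iz_{ki}z'_{ki}\Big)^2=\sum_{i,j}(\E z_{ki}z_{kj})^2=\frac{n^2v_k^2}{n-1}\to0
\]
for each $k$, and so $\sum_{k,i}z_{ki}z'_{ki}=o_P(1)$.

The characteristic function $\chi$ of $\psi(O)$ satisfies $\log\chi(u)=-u^\top\Sigma u/2+o(\|u\|^2)$ as $u\to0$. Fix $s,t\in\R^p$ and let $u_{ki}=z_{ki}s+z'_{ki}t$. By the preceding paragraph,
\[
\max_{k,i}\|u_{ki}\|=o_P(1),\qquad \sum_{k,i}\|u_{ki}\|^2=O_P(1),\qquad
\sum_{k,i}u_{ki}^\top\Sigma u_{ki}=c^2(s^\top\Sigma s+t^\top\Sigma t)+o_P(1).
\]
Given the weights, the joint characteristic function of the two sums at $(s,t)$ is therefore
\[
\prod_{k,i}\chi(u_{ki})=\exp\{-c^2(s^\top\Sigma s+t^\top\Sigma t)/2\}+o_P(1).
\]
By bounded convergence and L\'evy's continuity theorem, $(T_{BB},T'_{BB})$ converges in distribution to two independent $\Nor(0,c^2\Sigma)$ vectors. Now apply \eqref{eq:hoeffding} with this limit.
\end{proof}

\noindent\textbf{Notes:} We drop the fold index and write $W_i=nw_i$.
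\begin{enumerate}
\item \emph{Efron's weights satisfy \eqref{eq:W} with $c=1$.} Here $W_i\sim\text{Bin}(n,1/n)$, so $\E W_i^2\le2$ and $\E W_i^3\le5$. These bounds give the first condition and, by a union bound, the second. For the third,
\[
n\sum_i(w_i-1/n)^2=\frac1n\sum_iW_i(W_i-1)=\frac{2J}n,
\]
where $J$ counts the coinciding pairs among the $n$ resampled indices. The $\binom n2$ coincidences are pairwise independent, each of probability $1/n$. So $2J/n$ has mean $1-1/n$ and variance at most $2/n$.

\item \emph{The weights of \citet{PW} satisfy \eqref{eq:W}.} They are non-negative and exchangeable, sum to one, and obey the third condition in \eqref{eq:W} together with
\[
\Lambda=\sup_n\int_0^\infty\sqrt{P(W_1>t)}\,dt<\infty,\qquad
\lim_{\lambda\to\infty}\limsup_{n\to\infty}\sup_{t\ge\lambda}t^2P(W_1>t)=0 .
\]
Since $t\sqrt{P(W_1>t)}\le\Lambda$, we have $n\,\E\sum_iw_i^2=\int_0^\infty2tP(W_1>t)\,dt\le2\Lambda^2$. The tail condition gives $P(\sqrt n\max_iw_i>\eta)\le nP(W_1>\eta\sqrt n)\to0$ for every $\eta>0$.
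\end{enumerate}

\section{The mode of convergence}
\label{app:as}

The following example shows that Assumptions~\ref{a1}--\ref{a4} do not imply an almost sure version of part~2 of Theorem~\ref{thm:main}. Take $K=2$ and let $O=(U_0,U_1,\ldots)$ have independent coordinates. Here $U_0$ is a symmetric random sign. For $N\ge1$, $U_N$ equals $\pm N^{3/4}$ with probability $N^{-2}/2$ each, and is zero otherwise. Let $\mathcal H$ consist of the centred square-integrable functions of $O$, and set
\[
m(O;\theta,h)=h(O)-\theta,\qquad \theta_0=0,\qquad h_0(O)=U_0,\qquad \hat h_{-k}(O)=U_0+U_N .
\]
All the assumptions hold when $H_N$ is the closed $L^2$ ball in $\mathcal H$ of radius $N^{-1/4}$ about $h_0$.

For even $N$, consider the event that exactly one of the first $N$ observations has $U_N\neq0$. These events are independent and have probabilities asymptotic to $1/N$, so almost surely infinitely many occur. On such an event, if $(k,i)$ indexes the exceptional observation, $T_{BB}$ equals $\pm N^{1/4}(nw_{ki}-1)$ plus a contribution from the signs whose conditional second moment is at most $2$. Since $nw_{ki}$ converges in law to a standard exponential, the posterior laws of $T_{BB}$ along these $N$ are not tight.

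\end{document}
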